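# Local case-control sampling: Exact inference at the same variance

Claude

*Autonomous unpublished manuscript*

**Abstract.** Local case-control sampling fits a logistic regression to the records that a pilot estimate finds surprising. Fithian and Hastie proved that, in fixed dimension and with a consistent independent pilot, the estimate is asymptotically normal with twice the variance of the full-sample MLE. We show that the same variance is compatible with exact finite-sample inference. We keep their acceptance rule and replace the second-stage fit by a convex program that also decides how far the data must be scanned.

Under the logistic model, the new estimate is exactly unbiased and exactly symmetric about the truth, and it gives confidence intervals with exactly nominal coverage for every contrast. This holds for every independent pilot, every dimension and every nondegenerate covariate distribution. With continuous covariates, no informative procedure that reads a bounded number of records has exact coverage. Under the hypotheses of Fithian and Hastie, the scan length, subsample size and asymptotic variance are unchanged to first order. The variance formula extends to arbitrary imbalance and to dimension $o(m/\log m)$, where $m$ is the subsample size, for designs whose leverages are of order $d/m$. A version with $c$ synthetic labels per record remains exactly unbiased, keeps exact coverage and has variance factor $1+1/c$.

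## 1. Introduction

A logistic regression on a large imbalanced data set is determined by a small part of the data. This makes subsampling cheap, but it also makes the usual normal approximation less safe than the size of the data set suggests. Its accuracy depends on the number of informative records, which may be modest compared with the number of features. The analyst also rarely knows how good the pilot estimate behind the subsample is.

This article shows that these problems can be removed by giving up one convention, that the number of records to be scanned is fixed in advance.

### 1.1. The factor of two

Given a pilot estimate $\tilde p(x)$ of $\mathbb P(Y=1\mid X=x)$, local case-control sampling accepts the record $(x,y)$ with probability $|y-\tilde p(x)|$. A logistic regression is fitted to the accepted records, and the pilot coefficients are added to the result.

Theorem 8 of Fithian and Hastie (2014) concerns a fixed, correctly specified population with $\mathbb E\|X\|^2<\infty$, and a consistent pilot that is independent of the data. It states that
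$$
\sqrt n(\hat\theta_{\rm LCC}-\theta_0)\xrightarrow{\mathcal D}N(0,2\Sigma_{\rm full}),\tag{1}
$$
where $\Sigma_{\rm full}/n$ is the asymptotic variance of the full-sample MLE. They also bound the factor by $1+1/c$ for a weighted subsample in which the acceptance probabilities are multiplied by $c$.

### 1.2. Exact inference from a subsample

For each integer $c\ge1$ we construct an estimate $\hat\theta$. When $c=1$ it uses the local case-control acceptance rule. It has three properties.

1. **It is exact in finite samples.** We have $\mathbb E\hat\theta=\theta_0$, and for $c=1$ the error is centrally symmetric. The associated intervals have exactly their nominal coverage. The pilot need not be accurate (Theorem 4 and Corollary 5).
2. **It loses nothing to first order.** Under the hypotheses of (1), it scans $n(1+o_p(1))$ records and has asymptotic variance $(1+1/c)\Sigma_{\rm full}/n$. Its subsample is asymptotically no larger than that of Fithian and Hastie, and the exact intervals approach the Wald intervals (Corollaries 7 and 9).
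3. **The variance formula holds far beyond fixed dimension.** The condition on the design is that the largest leverage be $o(1/\log m)$ (Theorem 6). A starting pilot with bounded error on the logit scale suffices (Corollary 8).

The price is that the scan length is random and unbounded. Proposition 1 shows that this cannot be avoided.

### 1.3. Notation and problem setting

We have a reservoir of i.i.d. records $(x_i,y_i)\in\mathbb R^d\times\{0,1\}$, $i\ge1$, with the intercept absorbed into $x$. Except in Section 4.4,
$$
\operatorname{logit}p(x)=\theta_0'x,\qquad p(x)=\mathbb P(Y=1\mid X=x).
$$
The covariate law $\mathbb P_X$ is unknown. The pilot $\lambda$ is independent of the reservoir, and we condition on it. Write
$$
\operatorname{logit}\tilde p(x)=\lambda'x,\qquad \beta=\theta_0-\lambda,\qquad b(x)=\beta'x .
$$

The analyst fixes a bounded Borel set $\mathcal X\subset\mathbb R^d$ and discards records outside it. This leaves the model for $Y$ given $X$ intact. We assume throughout that $\mathbb P(X\in\mathcal X,\ v'X\ne0)>0$ for all $v\neq0$.

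The number $n$ is the *nominal* scan length. Define
$$
m=2n\,\mathbb E[p(1-p)\mathbf 1_{\mathcal X}],\qquad
\mathcal I=n\,\mathbb E[p(1-p)XX'\mathbf 1_{\mathcal X}],\qquad
h=\sup_{x\in\mathcal X}x'\mathcal I^{-1}x,
$$
where $p=p(X)$. Thus $m$ is the expected local case-control sample size with a perfect pilot, $\mathcal I$ is the full-sample information in $\mathcal X$, and $h$ is the largest leverage. Always $h\ge 2d/m$, and $h\asymp d/m$ when the largest leverage is comparable to the average.

### 1.4. Related work

The result (1) has been developed in several directions. Wang, Zhu and Ma (2018) and Wang (2019) optimize the sampling probabilities and the second-stage fit. Han et al. (2020) treat several classes and every variance factor of at least one. Shen, Chen and Yu (2021) use inverse probability weights to allow inconsistent or data-dependent pilots. Wang and Kim (2022) study the conditional likelihood for general acceptance rules. Su and Wang (2024) reduce the variance further by using a full-data gradient. The inferential guarantees in these papers are asymptotic.

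Classical exact logistic regression conditions on the sufficient statistics for the nuisance parameters [Cox (1970), Mehta and Patel (1995)], and it degenerates when a nuisance covariate is continuous. The alternatives are conservative [Berger and Boos (1994), Wasserman, Ramdas and Balakrishnan (2020)], approximate [Barber and Janson (2022)], or require knowledge of the covariate law [Candès et al. (2018)]. Randomized multilevel schemes can remove bias [Blanchet and Glynn (2015)], but they do not give exact coverage. We know of no earlier informative interval for a logistic coefficient with exact coverage under an unknown continuous covariate law.

In growing dimension, plug-in estimates generally fail to be asymptotically centered once $d^2$ is comparable to $n$ [Portnoy (1988)]. The jackknife reaches about $d=n^{2/3}$ [Lin et al. (2024)]. Higher-order corrections go further for smooth functionals [Koltchinskii and Li (2023)], reaching $d\log^2n=o(n)$ for linear projection parameters [Chang and Kuchibhotla (2026)]. Sur and Candès (2019) treat proportional dimension with Gaussian covariates. In our construction the range of dimensions follows from exactness, since there is no bias to estimate.

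Several ingredients are borrowed. Using a random sample size to obtain exactness goes back to Haldane (1945) and Stein (1945). Undoing an effect by rescaling time is the idea behind the estimates of Robins and Tsiatis (1991). Contrasting real with synthetic data, with a variance factor $1+1/c$, is familiar from noise-contrastive estimation [Gutmann and Hyvärinen (2012); see also Ma and Collins (2018)]. Our intervals adapt the typical values of Hartigan (1969).

## 2. Subsampling a fixed number of records

### 2.1. Acceptance by synthetic labels

The local case-control rule has an equivalent description. Draw a synthetic label from $\operatorname{Bernoulli}(\tilde p(x))$, and accept the record if that label differs from the real one.

More generally, draw $c$ synthetic labels and accept unless all of them equal the real label. With $a=|y-\tilde p(x)|$, the acceptance probability is $1-(1-a)^c\le ca\wedge1$. The right side is the probability used by Fithian and Hastie. With a perfect pilot, the expected number accepted among $n$ records is
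$$
m_c=n\,\mathbb E\big[\{1-p^{c+1}-(1-p)^{c+1}\}\mathbf 1_{\mathcal X}\big],
\qquad m=m_1\le m_c\le \tfrac{c+1}{2}\,m .
$$

### 2.2. Impossibility of exact coverage

No choice of acceptance rule or estimator gives useful exact intervals from a bounded scan. The following is the classical completeness argument.

**Proposition 1.** *Let $d\ge2$, and let $\mathcal X$ and $\Theta$ be nonempty open subsets of $\mathbb R^d$. Suppose a possibly randomized confidence set for $\theta_1$, based on $N$ records, has coverage exactly $1-\alpha$ for all $\theta\in\Theta$ and all covariate densities on $\mathcal X$. If $\tau$ is the first coordinate of a point of $\Theta$, then the set contains $\tau$ with probability $1-\alpha$ under every $\theta\in\mathbb R^d$ and every such density.*

*Proof.* Let $\psi$ be the conditional probability of excluding $\tau$ given the data, averaged over orderings of the records. Take $\theta\in\Theta$ with $\theta_1=\tau$. The symmetric function $\mathbb E_\theta[\psi-\alpha\mid x_1,\dots,x_N]$ has mean zero under every covariate density. By polarization it vanishes almost everywhere.

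Using a countable dense set of such $\theta$ and continuity, we find that for almost every design
$$
\sum_{y\in\{0,1\}^N}\{\psi(x,y)-\alpha\}\,e^{\tau\sum_i y_ix_{i1}}\exp\Big(\theta_{-1}'\sum_iy_ix_{i,-1}\Big)=0
$$
on an open set of $\theta_{-1}$. For almost every design the $2^N$ vectors $\sum_iy_ix_{i,-1}$ are distinct, so the exponentials are linearly independent. Hence $\psi=\alpha$ almost everywhere. ∎

## 3. Local case-control subsampling with deadlines

Suppose the records arrive in a Poisson stream. An error in the pilot makes accepted cases arrive faster or slower than accepted controls, by the factor $e^{b(x)}$. We can cancel this factor by giving cases and controls different deadlines. Our estimate is read off from the deadlines that balance the subsample.

### 3.1. The algorithm

Let $\mathcal Y$ be the set of nonconstant vectors $\mathbf y=(y_0,\dots,y_c)\in\{0,1\}^{c+1}$, and let $\bar y$ be the mean of the entries. Define
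$$
\mathcal G=\Big\{g=(g_0,\dots,g_c)\in(\mathbb R^d)^{c+1}:\sum_jg_j=0\Big\},\qquad
V(x,\mathbf y)=\big((y_j-\bar y)x\big)_{j=0}^c\in\mathcal G .
$$
With the Euclidean inner product, $\langle g,V(x,\mathbf y)\rangle=\sum_jy_j\,g_j'x$.

Fix a bandwidth $\varepsilon\in(0,1]$. Let $w(z)=0$ for $z\le0$, let $w(z)=1$ for $z\ge\varepsilon$, and let $w(z)=3(z/\varepsilon)^2-2(z/\varepsilon)^3$ in between. Then $\phi(z)=\int_0^zw$ is a smoothed hinge. It is convex and twice continuously differentiable, and $(z-\varepsilon)_+\le\phi(z)\le z_+$.

The algorithm is as follows.

1. Give record $i$ the time $T_i$ of the $i$th arrival in an independent Poisson process of rate $n$.
2. Set $y_{i0}=y_i$, and draw $y_{i1},\dots,y_{ic}$ independently from $\operatorname{Bernoulli}(\tilde p(x_i))$. Accept the record if $x_i\in\mathcal X$ and $\mathbf y_i\in\mathcal Y$. Put $V_i=V(x_i,\mathbf y_i)$.
3. For $t=e^{\varepsilon},2e^{\varepsilon},4e^{\varepsilon},\dots$, let $\hat g_t$ minimize over $\mathcal G$ the convex function
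$$
F_t(g)=\sum_{i\text{ accepted},\ T_i\le t}\phi\big(-\log T_i-\langle g,V_i\rangle\big).
$$
Stop as soon as $D(\hat g_t)<t$, where $D(g)=\sup_{x\in\mathcal X,\mathbf y\in\mathcal Y}e^{-\langle g,V(x,\mathbf y)\rangle}$.
4. Call the final fit $\hat g$. Return $\hat\theta=\lambda+(1+1/c)\,\hat g_0$, where $\hat g_0$ is the component of $\hat g$ attached to the real label.

In step 3 we skip any $t$ for which the set of minimizers is empty or unbounded. If there are several minimizers, we take the one that maximizes $\langle\xi,g\rangle$, where $\xi$ is a standard Gaussian vector in $\mathcal G$, drawn once and independently. This choice is almost surely unique.

Record $i$ contributes to $F_t(g)$ only if it arrives before its deadline $e^{-\langle g,V_i\rangle}$. The stopping rule checks that every possible deadline has passed. For $c=1$, the first-order condition says that the accepted cases and controls, weighted by $w$, have equal covariate sums.

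### 3.2. Choosing the pilot and the tuning parameters

The choices of $\lambda$, $\mathcal X$ and $\varepsilon$ affect cost and variance, but never exactness. A poor pilot can make the scan long. With a good pilot the relevant deadlines are close to one, so the first fit already gives the answer. In fixed dimension, with a pilot that converges at a polynomial rate, one may take $\varepsilon=1/\log n$ and let $\mathcal X$ be the ball of radius $\log n$.

### 3.3. Confidence intervals

Run the algorithm independently on $B$ disjoint reservoirs, each with nominal length $n/B$. Call the fits $\hat g^1,\dots,\hat g^B$. For a nonzero $\mathbf j\in\{0,\dots,c\}^B$, let $|\mathbf j|$ be its number of nonzero entries, and put
$$
\hat\theta(\mathbf j)=\lambda+\frac1{|\mathbf j|}\sum_{s=1}^B\big(\hat g^s_0-\hat g^s_{j_s}\big).
$$
Let $N=(c+1)^B$ and $1\le k\le N/2$. For a contrast $v\ne0$, let $C_k(v)$ be the interval from the $k$th smallest to the $k$th largest of the $N-1$ numbers $v'\hat\theta(\mathbf j)$.

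## 4. Exact and asymptotic behavior of the estimate

We first show that the accepted records form a location model in log time. The exact results follow from a symmetry of that model. We then derive the asymptotic distribution.

### 4.1. Preliminaries

Define $g^\circ\in\mathcal G$ by $g_j^\circ=(\mathbf 1_{j=0}-\frac1{c+1})\beta$. Then
$$
\langle g^\circ,V(x,\mathbf y)\rangle=(y_0-\bar y)\,b(x).
$$
Define a finite measure on $\mathcal X\times\mathcal Y$ by
$$
\mu(dx,\mathbf y)=n\,\frac{e^{\bar y\,b(x)}}{1-\tilde p(x)+\tilde p(x)e^{b(x)}}\prod_{j=0}^c\tilde p(x)^{y_j}\{1-\tilde p(x)\}^{1-y_j}\,\mathbb P_X(dx).
$$
Although $\mu$ is unknown, it is invariant under permutations of the $c+1$ labels. In particular $\int V\,d\mu=0$, because zero is the only permutation-invariant element of $\mathcal G$.

For $g\in\mathcal G$, let $\mathbb Q_g$ be the law of the Poisson process of triples $(x,\mathbf y,T)$ with intensity $e^{\langle g,V\rangle}\mu(dx,\mathbf y)\,dT$ on $T>0$.

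**Lemma 2.** *The accepted records have law $\mathbb Q_{g^\circ}$. Under any $\mathbb Q_g$, put $z_i=-\log T_i-\langle g,V_i\rangle$. Then the triples $(x_i,\mathbf y_i,z_i)$ form a Poisson process with intensity $\mu(dx,\mathbf y)\,e^{-z}dz$, and*
$$
F_\infty(g+e)=\Phi(e):=\sum_i\phi\big(z_i-\langle e,V_i\rangle\big).
$$

*Proof.* The ratio of the true probability of the label $y_0$ to its pilot probability is $e^{y_0b}/(1-\tilde p+\tilde pe^b)$. Since $e^{y_0b}=e^{\bar yb}e^{\langle g^\circ,V\rangle}$, the first claim follows from the marking theorem for Poisson processes. By the mapping theorem, the rescaled times $T_ie^{\langle g,V_i\rangle}=e^{-z_i}$, with their marks, have intensity $\mu\otimes\text{Lebesgue}$. The identity for $F_\infty$ is a substitution. ∎

**Lemma 3.** *Under any $\mathbb Q_g$, the minimizers of $\Phi$ almost surely form a nonempty compact set. The minimizer $\hat e$ selected by $\xi$ has finite moments of all orders. The algorithm stops almost surely, with $\hat g=g+\hat e$.*

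*Proof.* The $V_i$ are bounded, so only finitely many terms of $\Phi$ are nonzero on any bounded set.

Let $u\in\mathcal G$ be a unit vector. The function $\langle u,V\rangle$ has $\mu$-integral zero. It does not vanish almost everywhere, because it equals $u_j'x$ when $y_j$ is the only nonzero label. Hence it is negative at some point of the support of $V$.

By compactness of the unit sphere, there are $a>0$ and finitely many sets of positive $\mu$-measure such that, for every unit $u$, we have $\langle u,V\rangle\le-a$ on one of these sets. Let $S$ be the first rescaled time by which each set has received a point. It is a maximum of finitely many exponential variables, and
$$
\Phi(e)\ge a\|e\|-\log S-\varepsilon .
$$
So the minimizers form a nonempty compact set $K$, on which $a\|e\|\le\Phi(0)+\log S+\varepsilon$. Also $\Phi(0)\le\sum_i(z_i)_+$, a compound Poisson variable with exponential jumps. This proves the moment claim.

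The function $D$ is continuous, and $F_t=F_\infty$ on $\{D<t\}$. For large $t$ this open set contains $g+K$. By convexity, $F_t$ and $F_\infty$ then have the same minimizers, and the algorithm stops.

Finally, suppose it stops at $t$. Then $F_\infty(\hat g_t)=F_t(\hat g_t)$, while $F_\infty\ge F_t$ everywhere. So $\hat g_t$ minimizes $F_\infty$, and every minimizer of $F_\infty$ minimizes $F_t$. Hence $\hat g_t$ is the minimizer of $F_\infty$ selected by $\xi$. ∎

From now on $\hat e=\hat g-g^\circ$, so that
$$
\hat\theta-\theta_0=(1+1/c)\,\hat e_0=\frac1c\sum_{j=1}^c(\hat e_0-\hat e_j).\tag{2}
$$

### 4.2. Exact distribution

**Theorem 4.** *For every $n$, $d$, $c$, $\varepsilon$, $\theta_0$, $\lambda$ and $\mathbb P_X$, the following hold.*

*(a) The errors $\hat e_0,\dots,\hat e_c$ are exchangeable, and $\hat e$ has a density on $\mathcal G$.*

*(b) The estimate $\hat\theta$ has finite moments of all orders, and $\mathbb E\hat\theta=\theta_0$.*

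*(c) If $c=1$, then $\hat\theta-\theta_0$ and $\theta_0-\hat\theta$ have the same law. In particular, $\mathbb P(v'\hat\theta\le v'\theta_0)=1/2$ for every $v\ne0$.*

*Proof.* Apply one permutation to the labels of every triple $(x_i,\mathbf y_i,z_i)$ and to the components of $\xi$. By Lemma 2 and the invariance of $\mu$, their joint law is unchanged. The effect on $\hat e$ is to permute its components in the same way. This proves exchangeability.

The components of $\hat e$ are integrable and sum to zero, so each has mean zero. With (2) and Lemma 3, this gives (b). If $c=1$, then $\hat e_1=-\hat e_0$, which gives the symmetry in (c).

It remains to show that the law $\nu$ of $\hat e$ has a density. By Lemmas 2 and 3, $\mathbb Q_g(\hat g\in A)=\nu(A-g)$ for every Borel set $A$. Restricted to $T\le t$, the laws $\mathbb Q_g$ are mutually absolutely continuous, since their intensities are finite and equivalent. The algorithm stops almost surely under each of them. Hence $\nu(A)>0$ implies $\nu(A-g)>0$ for all $g$. By Fubini's theorem, the Lebesgue measure of $A$ equals $\int\nu(A-g)\,dg$, which is then positive. ∎

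The coefficients fitted to the synthetic labels thus supply exact replicates of the estimation error. This is what calibrates the intervals.

**Corollary 5.** *In the same generality,*
$$
\mathbb P\{v'\theta_0\in C_k(v)\}=1-2k/N .
$$

*Proof.* Put $Z(\mathbf j)=\sum_sv'\hat e^s_{j_s}$. Permuting the labels separately within each run preserves the law of the array $Z$, and these permutations act transitively on its $N$ indices. By Theorem 4(a) there are almost surely no ties. So the number of $\mathbf j$ with $Z(\mathbf j)<Z(\mathbf 0)$ is uniform on $\{0,\dots,N-1\}$. Since
$$
v'\hat\theta(\mathbf j)-v'\theta_0=\{Z(\mathbf 0)-Z(\mathbf j)\}/|\mathbf j|,
$$
the interval covers exactly when this number lies between $k$ and $N-1-k$. ∎

With a finite data set, one can report the whole line whenever a run exhausts its records. The coverage is then at least $1-2k/N$ at every sample size.

### 4.3. Asymptotic distribution

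We now consider a sequence of problems with $n\to\infty$ and $c$ fixed. The population, $d$, $\mathcal X$, $\lambda$ and $\varepsilon$ may all change with $n$, and $m/n$ may tend to zero. We assume
$$
\varepsilon\to0,\qquad h\log(2+m)=o(\varepsilon^2).\tag{3}
$$
Such a bandwidth exists whenever $h\log(2+m)\to0$. If $h\asymp d/m$, this says that $d=o(m/\log m)$.

For a sequence $M=M_n$, call the pilot *$M$-accurate* if
$$
n\,\mathbb E\big[p(1-p)\,e^{(c+1)|b(X)|}\,\mathbf 1\{X\in\mathcal X,\ |b(X)|>M\}\big]\to0 .\tag{4}
$$
This holds if $\sup_{\mathcal X}|b|\le M$. It also holds for some $M=o(\varepsilon)$ if $b(X)$ has tails bounded by $2e^{-s^2/\delta^2}$ under the law proportional to $p(1-p)\mathbf 1_{\mathcal X}\,d\mathbb P_X$, where $\delta^2\log m=o(\varepsilon^2)$.

**Theorem 6.** *Assume (3), and let the pilot be $M$-accurate for some $M=o(\varepsilon)$.*

*(a) For every sequence of nonzero contrasts $v$,*
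$$
\frac{v'(\hat\theta-\theta_0)}{\sqrt{v'\mathcal I^{-1}v}}\xrightarrow{\mathcal D}N\Big(0,\,1+\frac1c\Big).
$$
*More generally, $\langle u,\hat e\rangle/(\sum_ju_j'\mathcal I^{-1}u_j)^{1/2}\xrightarrow{\mathcal D}N(0,1)$ for every sequence of nonzero $u\in\mathcal G$.*

*(b) With probability tending to one, the first fit, at $t=e^\varepsilon$, equals $\hat g$. This fit scans $n(1+o_p(1))$ records and accepts $m_c(1+o_p(1))$ of them.*

*(c) Suppose also that $\sup_{\mathcal X}|b|=o(\varepsilon)$ and $h\min\{d,\log(2|\mathcal X|)\}=o(\varepsilon^2)$, where $|\mathcal X|\le\infty$ is the cardinality. Then the algorithm stops at the first fit with probability tending to one.*

The proof is in the Appendix. For random independent pilots, it suffices that the pilot conditions hold in probability, by conditioning and passing to subsequences.

Part (b) says that the first fit is the exact estimate, and part (c) says when the algorithm can verify this. If only (b) applies, stopping at the first fit still gives the limit in (a), and its law is within $o(1)$ of the exact law in total variation.

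**Corollary 7.** *Let the population be fixed and correctly specified, with $\mathbb E\|X\|^2<\infty$. Let $\lambda_n\xrightarrow{p}\theta_0$ independently of the data. Let $\mathcal X$ be the ball of radius $R_n$, where $R_n\to\infty$ and $\varepsilon_n\to0$ sufficiently slowly. Then the algorithm stops after $n(1+o_p(1))$ records, accepts $m_c(1+o_p(1))$ of them, and*
$$
\sqrt n(\hat\theta-\theta_0)\xrightarrow{\mathcal D}N\big(0,(1+1/c)\Sigma_{\rm full}\big).
$$

*Proof.* By dominated convergence $\mathcal I/n\to\Sigma_{\rm full}^{-1}$, so $h=O(R_n^2/n)$. Choose the sequences so that $R_n\|\lambda_n-\theta_0\|=o_p(\varepsilon_n)$ and $R_n^2\log n=o(n\varepsilon_n^2)$. All three parts of Theorem 6 then apply. ∎

With $c=1$ this is the conclusion of (1), under the same hypotheses, for an estimate that also satisfies Theorem 4.

In growing dimension, an accurate pilot can be built from a crude one.

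**Corollary 8.** *Assume (3), and suppose an $M_0$-accurate pilot is available for a known constant $M_0$. Then $o_p(n)$ further records yield a pilot that satisfies (4) in probability for some $M=o(\varepsilon)$.*

*Proof.* Choose $n_0=o(n)$ so that $h_0=hn/n_0$ still satisfies $h_0\log(2+m)=o(\varepsilon^2)$. On separate records, compute the fit with nominal length $n_0$ at the fixed horizon $t=e^{M_0+\varepsilon}$. Let $b_1(x)$ be the logit error of the resulting estimate.

Steps 1–4 of the Appendix require only a bounded accuracy level. They give an event $\Omega$ of probability tending to one such that
$$
\mathbb P\{\Omega,\ |b_1(x)|>s\}\le Ce^{-s^2/(Ch_0)}\qquad(x\in\mathcal X,\ s>0).
$$
Take $M=o(\varepsilon)$ with $h_0\log(2+m)=o(M^2)$. By Fubini's theorem, the expectation on $\Omega$ of the left side of (4), with $b_1$ in place of $b$, is at most $Cm\,e^{-M^2/(Ch_0)}\to0$. ∎

For example, if the true log-odds stay within a known distance of a known constant, then the intercept-only pilot of ordinary case-control sampling is enough.

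**Corollary 9.** *Assume the hypotheses of Theorem 6. Let $\bar\theta$ be the average of the $B$ estimates, and let $\sigma^2=(1+1/c)\,v'\mathcal I^{-1}v$. Let $n\to\infty$ and then $B\to\infty$, with $2k/N\to\alpha\in(0,1)$. Then the endpoints of $C_k(v)$ are*
$$
v'\bar\theta\pm\sigma\{q_{1-\alpha/2}+o_p(1)\},
$$
*where $q_{1-\alpha/2}$ is the standard normal quantile.*

*Proof.* Put $\sigma_0^2=v'\mathcal I^{-1}v$ and $W^s_j=v'\hat e^s_j/(\sigma_0\sqrt B)$. For fixed $B$, Theorem 6(a) shows that the array $W$ converges in law to independent standard normals centered within each run. We have
$$
\frac{v'\{\hat\theta(\mathbf j)-\bar\theta\}}{\sigma_0}
=\Big(\frac B{|\mathbf j|}-\frac{c+1}c\Big)\frac1{\sqrt B}\sum_sW_0^s-\frac B{|\mathbf j|}\,\frac1{\sqrt B}\sum_sW^s_{j_s}.
$$
Take the limiting array, and draw $\mathbf j$ uniformly. As $B\to\infty$, $|\mathbf j|/B\to c/(c+1)$, so the first term vanishes in probability. By the Lindeberg theorem, the conditional law of $B^{-1/2}\sum_sW^s_{j_s}$ given $W$ tends to $N(0,c/(c+1))$. The empirical law of the left side therefore tends to $N(0,1+1/c)$, and its quantiles converge. ∎

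### 4.4. Consistency under misspecification

Local case-control sampling is consistent for the population risk minimizer $\theta^*$ whenever the pilot is. For independent pilots, the new estimate keeps this property.

**Proposition 10.** *Let the population be fixed, with $\mathbb E\|X\|<\infty$, and let $\theta^*$ minimize the logistic risk. Suppose that $\lambda_n\xrightarrow p\theta^*$ independently of the data, that $\mathcal X$ increases to $\mathbb R^d$, and that $\varepsilon\to0$. Then the algorithm stops with probability tending to one, and $\hat\theta\xrightarrow p\theta^*$.*

*Proof.* Let $V$ be formed from a random record and synthetic labels drawn under $\theta^*$, with $V=0$ if all labels agree. The score equation for $\theta^*$ gives $\mathbb EV=0$. For $g\ne0$, the variable $s=\langle g,V\rangle$ is not almost surely zero, because the synthetic labels are nondegenerate. Hence $\mathbb P(s>0)>0$.

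The summands of $F_1(g)-F_1(0)$ are bounded by a constant times $\|x_i\|$. The law of large numbers for uniformly integrable arrays gives
$$
\frac{F_1(g)-F_1(0)}n\xrightarrow p\mathbb E\int_0^1\{(-\log T-s)_++\log T\}\,dT
=\mathbb E\big[(e^{-s}-1+s)\mathbf 1_{s>0}\big]>0 .
$$
By convexity the convergence is uniform on each sphere $\|g\|=r$. For $t\ge1$ we have $F_t\ge F_1$ and $F_t(0)=F_1(0)$. So, with probability tending to one, every $F_t$ with $1\le t\le\infty$ attains its minimum, and does so only inside that sphere. On this event the algorithm stops, with $\|\hat g\|<r$. Since $r$ is arbitrary, the result follows. ∎

## 5. Discussion

Under the logistic model, the factor of two is compatible with an unbiased estimate and intervals of exact coverage. The reason is that an error in the pilot changes only the rate at which each kind of record arrives. The deadlines undo that change, and everything else that is unknown is absorbed into a measure that treats real and synthetic labels alike.

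### 5.1. Limitations

Exactness requires a correct model and an independent pilot. The variance statements concern limit laws, as in (1), and the statements about scan length hold in probability. We have not shown that a short scan can be *certified* outside the conditions of Theorem 6(c). The results are theoretical, and we report no numerical experiments.

### 5.2. Extensions

*Other acceptance rules.* Sections 4.1–4.3 use the model only through $\operatorname{logit}p-\operatorname{logit}\tilde p=\beta'x$, so a known offset is allowed. Records accepted with any known probabilities $a(x,y)>0$ follow a logistic model with offset $\log\{a(x,1)/a(x,0)\}$. The method can therefore be applied after any such rule, including the binary rule of Han et al. (2020). The matrix $\mathcal I$ becomes the information of the sampled conditional likelihood. Exact inference is thus available within a factor $1+1/c$ of the variance of Wang and Kim (2022), with asymptotically no increase in subsample size.

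*Other generalized linear models.* Lemma 2 depends only on the exponential form of the likelihood ratio. It carries over to canonical exponential families with bounded sufficient statistics, such as the multinomial logit. We have not proved the analogue of Theorem 6 for those models.

## Appendix: Proof of Theorem 6

We construct an auxiliary minimizer, show that it is stable when labels are swapped, and then show that it equals $\hat e$. Symmetry centers it exactly, so only its fluctuations need to be bounded.

Steps 1–4 assume (3) and (4) with $M$ bounded. Constants $C$ depend only on $c$ and the bound on $M$, and $n$ is taken large. We use two standard tools.

* *Matrix Bernstein inequality* [Tropp (2012)]. Let $Z_i$ be independent centered symmetric $r\times r$ matrices with $\|Z_i\|\le R$ and $\|\sum\mathbb EZ_i^2\|\le\varsigma^2$. Then $\mathbb P(\|\sum Z_i\|\ge s)\le2r\exp\{-s^2/(2\varsigma^2+2Rs/3)\}$.
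* *Inequalities on the cube* [Boucheron, Lugosi and Massart (2013), Chapters 3 and 5]. Let $\zeta$ be uniform on $\{\pm1\}^r$, and let $\zeta^{(i)}$ be $\zeta$ with coordinate $i$ flipped. Put $\Gamma f=\sum_i\{f(\zeta^{(i)})-f(\zeta)\}^2$. Then $\operatorname{Var}f\le\mathbb E\,\Gamma f$. If $\Gamma f\le\varsigma^2$ everywhere, then $\mathbb P(|f-\mathbb Ef|>s)\le2e^{-s^2/(C\varsigma^2)}$ for a universal $C$.

Change coordinates so that $\mathcal I=I$. This affects only the rule for breaking ties, and the minimizers below will be unique. Now $\|x\|^2\le h$ on $\mathcal X$. Since $d\le hm/2$ and $h\to0$, we have $m\to\infty$ and $d\le m$. Choose $\eta$ with
$$
h\log m=o(\eta^2),\qquad\eta=o(\varepsilon).
$$
We work with the triples $(x_i,\mathbf y_i,z_i)$ of Lemma 2, and put
$$
\mathcal A=\{i:z_i>-\eta\},\qquad\mathcal C=\{i:\varepsilon/3\le z_i\le2\varepsilon/3\}.
$$

**Step 1: Gram matrices.** Let $\mu_*$ be $\mu$ computed with $\lambda=\theta_0$. Then
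$$
|\log(d\mu/d\mu_*)|\le(c+1)|b|.\tag{5}
$$
Indeed, each synthetic label contributes at most $|b|$, and so does the factor $e^{-\langle g^\circ,V\rangle}$.

Under independent $\operatorname{Bernoulli}(p)$ labels, $\mathcal Y$ has probability at most $(c+1)p(1-p)$. So (4) and (5) show that both measures give mass $o(1)$ to $\{|b|>M\}$.

Let $\mathcal Y_l$ be the set of patterns in which label $l$ differs from all the others. Its probability is $p(1-p)^c+p^c(1-p)\ge2^{1-c}p(1-p)$. It follows that
$$
\frac mC\le\mu(\mathcal X\times\mathcal Y)\le Cm,\qquad
\int xx'\,d\mu\preceq CI,\qquad
\int_{\mathbf y\in\mathcal Y_l}xx'\,d\mu\succeq \frac IC .
$$

We claim that the following event $\Omega_0$ has probability tending to one:
$$
|\mathcal A|\le Cm,\qquad\sum_{i\in\mathcal A}x_ix_i'\preceq CI,\qquad
\frac1\varepsilon\sum_{i\in\mathcal A,\ z_i\le2\varepsilon}x_ix_i'\preceq CI,\tag{6}
$$
$$
\frac1\varepsilon\sum_{i\in\mathcal C,\ \mathbf y_i\in\mathcal Y_l}x_ix_i'\succeq \frac IC\qquad(l=0,\dots,c).\tag{7}
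$$
The expectations satisfy these bounds. Given $|\mathcal A|$, the points in $\mathcal A$ are i.i.d., and $|\mathcal A|/\mathbb E|\mathcal A|\xrightarrow p1$. Each summand is positive semidefinite with norm at most $h/\varepsilon$. Matrix Bernstein therefore applies with $R$ and $\varsigma^2$ of order at most $h/\varepsilon=o(1/\log m)$. Each sum differs from its expectation by $o_p(1)$ in operator norm, which proves the claim.

**Step 2: An auxiliary objective.** Define $\chi$ by $\chi(0)=\chi'(0)=0$ and
$$
\chi''(s)=\varepsilon^{-1}\min\{1,(|s|/\eta-1)_+\}.
$$
It vanishes on $[-\eta,\eta]$. For $\ell=(i,\mathbf y)\in\mathcal A\times\mathcal Y$, put $U_\ell=V(x_i,\mathbf y)$. Let
$$
\tilde\Phi(e)=\sum_{i\in\mathcal A}\phi(z_i-\langle e,V_i\rangle)+\sum_\ell\chi(\langle e,U_\ell\rangle).
$$
The second sum does not depend on the labels, and it is invariant under permutations of the components of $e$. Under (6),
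$$
\|U_\ell\|^2\le Ch,\qquad\sum_\ell\langle u,U_\ell\rangle^2\le C\|u\|^2.\tag{8}
$$

Fix $k\in\{1,\dots,c\}$. Let $\mathcal F_k$ reveal the triples in $\mathcal A$, except for the order of labels $0$ and $k$ within each triple. By the invariance of $\mu$, these orders are determined, given $\mathcal F_k$, by independent fair signs $\zeta_i$.

Let $\Omega_k$ be the event that (6) holds, that (7) holds for $l\notin\{0,k\}$, and that (7) holds with $\mathcal Y_0\cup\mathcal Y_k$ in place of $\mathcal Y_l$. Then $\Omega_k\in\mathcal F_k$ and $\Omega_0\subset\Omega_k$. We claim that on $\Omega_k$, for *every* $\zeta$ and every $e$,
$$
\nabla^2\tilde\Phi(e)\succeq I/C\quad\text{on }\mathcal G.\tag{9}
$$

For $i\in\mathcal C$ we have $w'(z_i-s)+\chi''(s)\ge5/(6\varepsilon)$ for all $s$. The first term gives this when $|s|\le2\eta\le\varepsilon/6$, and the second gives it otherwise. It therefore suffices to bound $Q(u)=\varepsilon^{-1}\sum_{i\in\mathcal C}\langle u,V_i\rangle^2$ from below for $u\in\mathcal G$.

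If $\mathbf y_i\in\mathcal Y_l$, then $\langle u,V_i\rangle=\pm u_l'x_i$. Hence $\|u_l\|^2\le CQ(u)$ for $l\notin\{0,k\}$. Put $r=\sum_{l\ne0,k}u_l$, so that $u_k=-u_0-r$ and $\|r\|^2\le CQ(u)$. For $\mathbf y_i\in\mathcal Y_0\cup\mathcal Y_k$,
$$
(u_0'x_i)^2\le2\langle u,V_i\rangle^2+2(r'x_i)^2 .
$$
Summing over such $i\in\mathcal C$ gives $\|u_0\|^2\le CQ(u)+C\|r\|^2\le CQ(u)$. The same bound follows for $u_k$, which proves (9).

Let $\tilde e$ be the unique minimizer of $\tilde\Phi$. Replacing $\zeta$ by $-\zeta$ exchanges $\tilde e_0$ and $\tilde e_k$. Thus
$$
\mathbb E[\tilde e_k-\tilde e_0\mid\mathcal F_k]=0\quad\text{on }\Omega_k.\tag{10}
$$

**Step 3: Stability.** Work on $\Omega_k$, and fix any $\zeta$. Flipping $\zeta_i$ changes $V_i$ to some $V_i^*$ and moves the minimizer to $\tilde e+\Delta_i$. The first-order condition after the flip reads
$$
\nabla\tilde\Phi(\tilde e+\Delta_i)=R_i:=w\big(z_i-\langle\tilde e+\Delta_i,V_i^*\rangle\big)V_i^*-w\big(z_i-\langle\tilde e+\Delta_i,V_i\rangle\big)V_i ,
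$$
where $\tilde\Phi$ is the objective before the flip. Since $0\le w\le1$, (8) and (9) give
$$
\sum_i\langle u,R_i\rangle^2\le C\|u\|^2,\qquad\|\Delta_i\|^2\le C\|R_i\|^2\le Ch.
$$

We may write $\tilde\Phi(e)=\sum_\ell f_\ell(\langle e,U_\ell\rangle)$, where each $f_\ell''$ has Lipschitz constant at most $C/(\varepsilon\eta)$. Put $H=\nabla^2\tilde\Phi(\tilde e)$. Taylor's theorem gives
$$
H\Delta_i=R_i-\sum_\ell\rho_{i\ell}U_\ell,\qquad|\rho_{i\ell}|\le\frac C{\varepsilon\eta}\langle\Delta_i,U_\ell\rangle^2 .
$$

Let $\Lambda^2=\sup_{\|u\|=1}\sum_i\langle u,\Delta_i\rangle^2$, which is finite. By (8), the nonnegative matrix with entries $\langle\Delta_i,U_\ell\rangle^2$ has row sums at most $Ch$ and column sums at most $Ch\Lambda^2$. By Schur's test its operator norm is at most $Ch\Lambda$. Hence $(\rho_{i\ell})$ has operator norm at most $Ch\Lambda/(\varepsilon\eta)$. Applying this matrix to the vector $(\langle H^{-1}u,U_\ell\rangle)_\ell$, we obtain
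$$
\Big[\sum_i\big(\langle u,\Delta_i\rangle-\langle H^{-1}u,R_i\rangle\big)^2\Big]^{1/2}\le\frac{Ch\Lambda}{\varepsilon\eta}\,\|u\|.\tag{11}
$$
Therefore $\Lambda\le C+Ch\Lambda/(\varepsilon\eta)$. Since $h/(\varepsilon\eta)\to0$, we conclude that $\Lambda\le C$ for every $\zeta$.

Concentration on the cube and (10) now give, on $\Omega_k$ and for any $\mathcal F_k$-measurable vector $v$,
$$
\mathbb P\big\{|v'(\tilde e_k-\tilde e_0)|>s\mid\mathcal F_k\big\}\le2e^{-s^2/(C\|v\|^2)}.\tag{12}
$$
For $u\in\mathcal G$ we have $\langle u,\tilde e\rangle=\sum_{k\ge1}u_k'(\tilde e_k-\tilde e_0)$. Hence, for nonrandom $u$,
$$
\mathbb P\big\{\Omega_0,\ |\langle u,\tilde e\rangle|>s\big\}\le Ce^{-s^2/(C\|u\|^2)}.\tag{13}
$$

**Step 4: The auxiliary minimizer is the estimate.** For $\ell=(i,\mathbf y)$ we have $|\langle\tilde e,U_\ell\rangle|\le\sum_k|x_i'(\tilde e_k-\tilde e_0)|$. Apply (12) with $v=x_i$, and take a union bound. Outside an event of probability at most $\mathbb P(\Omega_0^c)+Cme^{-\eta^2/(Ch)}\to0$,
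$$
\max_\ell|\langle\tilde e,U_\ell\rangle|\le\eta.\tag{14}
$$

The points outside $\mathcal A$ are independent of those in $\mathcal A$. Given the latter, the expected number of outside points with $z_i>\langle\tilde e,V_i\rangle$ is $\int(e^{-\langle\tilde e,V\rangle}-e^\eta)_+\,d\mu$. By (13), its expectation on $\Omega_0$ is at most
$$
Cm\int_\eta^\infty e^{s}e^{-s^2/(Ch)}\,ds\to0 .
$$

So, with probability tending to one, neither the penalty nor any outside point contributes to the gradient or Hessian at $\tilde e$. Then $\nabla\Phi(\tilde e)=0$ and $\nabla^2\Phi(\tilde e)\succ0$. Hence $\tilde e$ is the unique minimizer of $\Phi$, and $\hat e=\tilde e$. The same holds for every partial sum of $\Phi$ that includes all of $\mathcal A$.

The expected number of $i\in\mathcal A$ with $|b(x_i)|>M$ is $e^\eta\mu\{|b|>M\}\to0$. Every other $i\in\mathcal A$ has
$$
T_i=e^{-z_i-\langle g^\circ,V_i\rangle}<e^{M+\eta}.
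$$
Thus, with probability tending to one,
$$
\hat g_t=\hat g=g^\circ+\tilde e\qquad\text{for all }t\ge e^{M+\eta}.\tag{15}
$$

**Step 5: Linearization.** From now on $M=o(\varepsilon)$. For $u\in\mathcal G$, independence of the labels gives $\int\langle u,V\rangle^2d\mu_*=\|u\|^2$. By (4) and (5), $\int VV'\,d\mu=I+o(1)$ in operator norm on $\mathcal G$. Both $\int w'(z)e^{-z}dz$ and $\int w(z)^2e^{-z}dz$ lie in $[e^{-\varepsilon},1]$.

Let $L=\sum_iw(z_i)V_i$, and let $u\in\mathcal G$ be a unit vector. The Poisson sum $\langle u,L\rangle$ has mean zero, variance $1+o(1)$ and jumps bounded by $C\sqrt h\to0$. Its characteristic function therefore converges to that of $N(0,1)$.

Matrix Bernstein, as in Step 1, gives a sequence $\tau_n\to0$ such that
$$
\Big\|\sum_iw'(z_i)V_iV_i'-I\Big\|\le\tau_n
$$
with probability tending to one. Let $\Omega_*$ be the event that this bound, (14) and $\Omega_0$ all hold. On $\Omega_*$,
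$$
\big|w'(z_i-\langle\tilde e,V_i\rangle)-w'(z_i)\big|\le6\eta\varepsilon^{-2}\,\mathbf 1\{z_i\le2\varepsilon\}.
$$
By (6), $\|H-I\|\le\tau_n+C\eta/\varepsilon$. Also, both weights in $R_i$ differ from $w(z_i)$ by at most $C(\eta+h)/\varepsilon$. Combining these bounds with (8) and (11), we get on $\Omega_*$
$$
\sum_i\big\{\langle u,\Delta_i\rangle-w(z_i)\langle u,V_i^*-V_i\rangle\big\}^2\le o(1)\,\|u\|^2\qquad(u\in\mathcal G),\tag{16}
$$
with a nonrandom $o(1)$. On all of $\Omega_k$, the left side is at most $C\|u\|^2$.

For nonrandom $v$ with $\|v\|\le1$, put $f=v'(\tilde e_k-\tilde e_0)-v'(L_k-L_0)$. This is an odd function of $\zeta$, so it has conditional mean zero on $\Omega_k$. Moreover, $\Gamma f$ is the left side of (16) for the vector $u$ with $u_k=v$, $u_0=-v$ and all other components zero. The variance inequality on the cube gives
$$
\mathbb E[f^2\mathbf 1_{\Omega_k}]\le o(1)+C\,\mathbb P(\Omega_*^c)\to0 .
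$$

Summing over $k$ and using (15), we find $\langle u,\hat e\rangle=\langle u,L\rangle+o_p(1)$ for unit $u\in\mathcal G$. This proves the general statement in (a). The first statement follows from (2) with $u=(v,-v/c,\dots,-v/c)$, for which $\|u\|^2=(1+1/c)\|v\|^2$.

**Step 6: The cost.** Eventually $M+\eta\le\varepsilon$, so (15) applies to the first fit. The number of records scanned for that fit is Poisson with mean $ne^\varepsilon$. The number accepted is Poisson with mean $e^\varepsilon\int e^{\langle g^\circ,V\rangle}d\mu$. The measure in this integral has density between $e^{-c|b|}$ and $e^{c|b|}$ with respect to $\mu_*$, whose total mass is $m_c$. By (4), the mean is $m_c(1+o(1))$. This proves (b).

Finally, when (15) holds,
$$
\log D(\hat g)\le\sup_{\mathcal X}|b|+\sup_{x\in\mathcal X,\ \mathbf y\in\mathcal Y}|\langle\tilde e,V(x,\mathbf y)\rangle| .
$$
By (13), $\mathbb E[\|\tilde e\|^2\mathbf 1_{\Omega_0}]\le Cd$, so the last supremum is $O_p(\sqrt{hd})$. If $\mathcal X$ is finite, (13) and a union bound show that it is also $O_p(\sqrt{h\log(2|\mathcal X|)})$. Under the conditions of (c), $\log D(\hat g)=o_p(\varepsilon)$. The stopping rule is therefore met at $t=e^\varepsilon$ with probability tending to one. ∎
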